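# A short proof of the convergence of the Hankel estimator of the order of a mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dacunha-Castelle and Gassiat (1997) estimate the order of a finite mixture by minimizing the absolute value of an empirical Hankel determinant plus a penalty. They prove consistency when the errors in the determinants are negligible with respect to the penalty, and an exponential error bound under Lipschitz and exponential moment conditions. We derive both theorems from one deterministic observation: when the penalty is small and the determinants up to the true order are accurate enough, the true order is the only one at which the criterion falls below the penalty of the order following the true one. The proof is self-contained, needs no prior bound on the order and does not treat the two kinds of error separately. It gives explicit constants and uses the Lipschitz condition only locally.

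*Keywords:* exponential inequality; Hankel matrix; mixture models; order estimation; penalization

## 1. Introduction

The order of a finite mixture is the number of its distinct components. Given a family of distributions $\{G_\theta,\ \theta\in\Theta\}$ with $\Theta\subset\mathbb R$, let $X_1,\dots,X_n$ be independent with distribution

$$Q=\sum_{i=1}^r\pi_iG_{\theta_i},$$

where the $\theta_i$ are distinct and the weights $\pi_i$ are positive. The order $r$ is then the number of atoms of the mixing distribution $\mu=\sum_i\pi_i\delta_{\theta_i}$.

Dacunha-Castelle and Gassiat (1997), referred to below as DG, estimate $r$ from the Hankel determinants of the moments of $\mu$. Their main result has two parts, consistency (their Theorem 1) and exponential convergence (their Theorem 2). Our purpose is to prove both parts, for the same estimator and with no additional assumption, by an argument that is simpler in three respects.

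(1) One deterministic statement serves for almost sure convergence, convergence in probability and the exponential bound.

(2) Underestimation and overestimation are excluded together, on a single event.

(3) The probability of that event is controlled by one elementary inequality. No Cramér transform or asymptotic expansion is needed, and the constants come out in closed form.

We first recall the earlier work. Penalized criteria for choosing an order go back to Akaike (1974), and the use of moment matrices in mixtures to Lindsay (1989). The consistency of penalized likelihood for mixtures was studied by Keribin (2000) and, without a bound on the order, by Gassiat and van Handel (2013). Chambaz (2006) studied the exponents of the two kinds of error.

The only proof that we know of the two theorems is the original one. For consistency, DG bound the lower and upper limits of the estimator in turn. For the exponential bound they start again and split the error probability into $2r-1$ terms, which involve deviations on two different scales. Each term is bounded through Cramér transforms. The transforms in the last term are expanded to second order at the origin, and the other terms are shown to be negligible. We keep an essential idea of theirs: since the contrast is non-negative, the penalty alone disposes of all orders above $r$. What we add is that the same level of the criterion also disposes of the orders below $r$. Only one scale of deviations then remains.

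Another approach counts the singular values of an empirical operator that exceed a threshold; see Kwon and Mbakop (2021), Liu and Zhang (2024) and Gassiat and Naulet (2026). These papers concern different estimators, but our proof shares their plan of a deterministic perturbation argument followed by a concentration inequality. Our two other ingredients are classical and are proved in full below. One is the vanishing pattern of the Hankel determinants of a discrete measure (see, for example, Berg and Szwarc 2014, Lemma 2.1). The other is Bernstein's method for sums of variables with exponential moments (see Vershynin 2018, Sections 2.7–2.8).

Section 2 defines the estimator and states the results. Section 3 gives two examples, and Section 4 deals with other criteria and with underestimation. The proofs are in Section 5, which uses nothing from Sections 3 and 4.

## 2. The estimator and its convergence

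Let $c_k=\int\theta^k\,\mathrm d\mu(\theta)$ and $c^p=(c_1,\dots,c_{2p})$. For $x\in\mathbb R^{2p}$, set $x_0=1$ and

$$L(x,p)=\det\,(x_{j+k})_{0\le j,k\le p}.$$

Given estimators $\hat c_n^p$ of $c^p$, write

$$D_p=L(c^p,p),\qquad \hat D_p=L(\hat c_n^p,p),\qquad D_0=\hat D_0=1.$$

Let $A$ be a positive, strictly increasing function on $\mathbb N$, and let $l(n)>0$ tend to $0$. The estimator $\hat r_n$ of DG minimizes

$$J_n(p)=|\hat D_p|+A(p)\,l(n)$$

over all $p\in\mathbb N$. Ties may be broken in any way, and the absence of a minimizer counts as an error. It makes no difference whether $p=0$ is allowed.

Define

$$a=A(r+1)-A(r),\qquad \kappa=\min_{0\le p<r}D_p,\qquad \Delta_n=\max_{0\le p\le r}|\hat D_p-D_p|.$$

Both theorems rest on the following statement, which involves no probability.

**Proposition 1.** *We have $\kappa>0$ and $D_r=0$. If*

$$l(n)\le\frac{\kappa}{A(r+1)+a}\tag{1}$$

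*and $\Delta_n<a\,l(n)$, then*

$$\{p\in\mathbb N:\ J_n(p)<A(r+1)\,l(n)\}=\{r\}.$$

*In particular, $r$ is then the unique minimizer of $J_n$.*

**Theorem 1.** *Suppose that $(\hat D_p-D_p)/l(n)\to0$ almost surely for $1\le p\le r$. Then, almost surely, $\hat r_n=r$ for all large $n$. If the assumption holds in probability, then $P(\hat r_n\ne r)\to0$.*

Assumption (C) of DG requires this convergence for every $p$, together with $\hat c_n^p\to c^p$. Their Theorem 1 is therefore included.

For the exponential bound we suppose, as DG do, that the estimators are functions of empirical means. Thus there are measurable maps $\psi_p$, with values in $\mathbb R^{q_p}$, and $f_p:\mathbb R^{q_p}\to\mathbb R^{2p}$ such that

$$m_p=\mathrm E\psi_p(X_1),\qquad c^p=f_p(m_p),\qquad \hat c_n^p=f_p\Big(\frac1n\sum_{t=1}^n\psi_p(X_t)\Big).\tag{2}$$

Let $F_p=L(f_p(\cdot),p)$.

**Theorem 2.** *Suppose that (2) holds and that, for $1\le p\le r$,*

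(i) *$F_p$ is Lipschitz on a neighbourhood of $m_p$;*

(ii) *$\mathrm E\exp\langle\lambda,\psi_p(X_1)\rangle<\infty$ for all $\lambda$ in a neighbourhood of $0$.*

*Then there are $d>0$ and $n_0$ such that, for all $n\ge n_0$,*

$$P(\hat r_n\ne r)\le 2q_r\exp\{-d\,n\,l^2(n)\}.$$

The constants are as follows. Let $q=q_1+\dots+q_r$, and let $Y_t\in\mathbb R^q$ collect the centred vectors $\psi_p(X_t)-m_p$, $1\le p\le r$. Write $\|\cdot\|$ for the maximum norm. By (i), in whichever norm it is stated, there are $M,\rho>0$ such that

$$|F_p(y)-F_p(m_p)|\le M\|y-m_p\|\qquad\text{for }\|y-m_p\|\le\rho,\quad 1\le p\le r.\tag{3}$$

By (ii) and dominated convergence, $\mathrm E\exp(|Y_{1,k}|/b)\to1$ as $b\to\infty$. We may therefore fix $b\ge\rho$ such that

$$\mathrm E\exp(|Y_{1,k}|/b)\le2,\qquad 1\le k\le q.\tag{4}$$

We shall prove the bound of Theorem 2 with

$$d=\frac{\log(2q_r)}{\log(2q)}\Big(\frac{a}{2Mb}\Big)^2,\tag{5}$$

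for every $n$ that satisfies (1) and $l(n)\le M\rho/a$.

**Remarks.**

(a) DG also assume that $n^{1/2}l(n)\to\infty$. This makes the bound tend to $0$, but the inequality holds without it.

(b) Neither theorem requires any accuracy of $\hat c_n^p$ for $p>r$, and $A$ may be bounded.

(c) The constant (5) depends on $Q$, as does that of DG, and we have not tried to optimize it.

## 3. Examples

### 3.1. Translation mixtures

Let $X_1=\vartheta+U$, where $\vartheta$ has distribution $\mu$ and is independent of $U$, whose distribution is known. Suppose that $\mathrm E\exp(\eta U^{2r})<\infty$ for some $\eta>0$, and take $\psi_p(x)=(x,\dots,x^{2p})$. The equations

$$\mathrm EX_1^k=\sum_{j=0}^k\binom kj c_j\,\mathrm EU^{k-j},\qquad 1\le k\le 2p,$$

form a triangular system with unit diagonal. Hence (2) holds with $f_p$ affine, so $F_p$ is a polynomial and (i) holds. Condition (ii) holds because $\vartheta$ is bounded and $|X_1|^k\le1+4^r(\vartheta^{2r}+U^{2r})$ for $k\le 2r$. Theorem 2 thus gives Proposition 3(iii) of DG.

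The local form of (i) is useful here, since even $F_1(y)=y_2-y_1^2-\operatorname{var}U$ is not Lipschitz on the whole plane. For Gaussian $U$ the moment condition fails when $r\ge2$. One can then use trigonometric moments, as in Section 4.1.

### 3.2. A case of equality

An artificial example shows that Proposition 1 cannot be improved in general. Let $r=1$, $\mu=\delta_0$ and $Q=\mathcal N(0,1)$. Take $\psi_p(x)=x$, $f_1(y)=(0,y)$ and $f_p=0$ for $p\ge2$. The assumptions of Theorem 2 hold at this $Q$.

Here $\hat D_1$ is the sample mean $\bar X_n$, and $\hat D_p=0$ for $p\ge2$. Thus $\Delta_n=|\bar X_n|$, and $J_n(2)<J_n(1)$ as soon as $\Delta_n>a\,l(n)$. The tolerance $a\,l(n)$ therefore cannot be enlarged. If $n^{1/2}l(n)\to\infty$, we obtain for large $n$

$$P(\hat r_n\ne r)=P\{|\bar X_n|>a\,l(n)\}=\exp\big[-\{a^2/2+o(1)\}\,n\,l^2(n)\big].$$

So $n\,l^2(n)$ is the best order of the exponent under the assumptions of Theorem 2.

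## 4. Further considerations

### 4.1. Other criteria

The proofs use only two properties of the determinants: $D_p>0$ for $p<r$, and $D_r=0$. They therefore apply to two variants considered by DG.

First, suppose that the $\theta_i$ are distinct modulo $2\pi$. The Toeplitz matrix of the trigonometric moments is the Gram matrix of $1,e^{\mathrm i\theta},\dots,e^{\mathrm ip\theta}$ in $L^2(\mu)$. Its determinant has the two properties, by the argument of Section 5 applied to the points $e^{\mathrm i\theta_i}$. In a translation mixture with $\mathrm Ee^{\mathrm ikU}\neq0$ for every integer $k$, take $\psi_p(x)=(\cos kx,\sin kx)_{1\le k\le p}$. Then $\psi_p$ is bounded and $F_p$ is a polynomial, so Theorem 2 holds with no moment condition on $U$.

Second, if $\Theta\subset\mathbb R^s$, let $D_p$ and $\hat D_p$ be the sums of the absolute Hankel determinants, true and estimated, of finitely many one-dimensional projections of $\mu$. The two properties hold provided that one of the projections separates the atoms.

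### 4.2. Underestimation

The proof of DG shows along the way that underestimation has probability exponentially small in $n$. This can also be read from our argument. Under the assumptions of Theorem 2, $\hat r_n<r$ implies

$$\kappa-\Delta_n\le J_n(\hat r_n)\le J_n(r)\le\Delta_n+A(r)\,l(n).$$

Hence $\Delta_n\ge\kappa/4$ once $A(r)\,l(n)\le\kappa/2$. It remains to apply inequality (7) below with the fixed value $u=\min\{\rho,\kappa/(4M)\}$.

## 5. Proofs

**Proof of Proposition 1.** The number $D_p$ is the Gram determinant of $1,\theta,\dots,\theta^p$ in the $r$-dimensional space $L^2(\mu)$. Hence $D_r=0$. For $p<r$ these functions are linearly independent, because a non-zero polynomial of degree less than $r$ cannot vanish at all the $\theta_i$. Hence $\kappa>0$.

Since $D_r=0$ and $\Delta_n<a\,l(n)$,

$$J_n(r)\le\Delta_n+A(r)\,l(n)<A(r+1)\,l(n).$$

Conversely, let $J_n(p)<A(r+1)\,l(n)$. Both terms of $J_n(p)$ are non-negative, so each is below this level. For the penalty this means that $p\le r$. For the determinant it then gives

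$$D_p\le|\hat D_p|+\Delta_n<\{A(r+1)+a\}\,l(n)\le\kappa,$$

which leaves only $p=r$. □

**Proof of Theorem 1.** Condition (1) holds for all large $n$. Whenever it holds, Proposition 1 gives

$$\{\hat r_n\ne r\}\subset\{\Delta_n\ge a\,l(n)\}.\tag{6}$$

The assumption says that $\Delta_n/l(n)\to0$, almost surely or in probability. Since $a>0$, both conclusions follow. □

**Proof of Theorem 2.** Let $0<u\le\rho$ and $s=u/(2b)$, so that $s\le1$. By (3), $\Delta_n\ge Mu$ implies $\|n^{-1}\sum_tY_t\|\ge u$. This means that $\sum_tZ_t\ge2ns$ for one of the $2q$ sequences $Z_t=\pm Y_{t,k}/b$.

Each such sequence is independent, identically distributed and centred. The exponential series gives $e^{sz}\le1+sz+s^2(e^{|z|}-1)$ for all real $z$, so that, by (4),

$$\mathrm Ee^{sZ_1}\le1+s^2\le e^{s^2}.$$

By Markov's inequality, $P(\sum_tZ_t\ge2ns)\le e^{-2ns^2}e^{ns^2}=e^{-ns^2}$. Summing over the $2q$ sequences,

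$$P(\Delta_n\ge Mu)\le2q\exp\{-nu^2/(4b^2)\}.\tag{7}$$

Now let $n$ satisfy (1) and $l(n)\le M\rho/a$, as all large $n$ do. Taking $u=a\,l(n)/M$ and using (6), we get

$$P(\hat r_n\ne r)\le2q\exp\Big\{-\Big(\frac a{2Mb}\Big)^2n\,l^2(n)\Big\}.$$

Finally, raise both sides to the power $\log(2q_r)/\log(2q)\in(0,1]$. The left-hand side is a probability, so it does not decrease. The right-hand side becomes $2q_r\exp\{-d\,n\,l^2(n)\}$, with $d$ given by (5). □
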